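\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Agnostic Mixed Linear Regression with Long Lists:\\ The Limit and the Rate of the Soft-Min Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agnostic mixed linear regression fits a list of $k$ linear functions to an arbitrary distribution. The soft-min loss, used by Ghosh and Mazumdar as the target of the EM algorithm, averages the $k$ squared residuals with Boltzmann weights at inverse temperature $\beta$. Existing guarantees concern a fixed $k$. We ask how small this loss can be made by lengthening the list at a fixed temperature.

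We determine the limit under moment conditions alone. For every $\beta>0$, a single long list does as well as a separate list for each direction of the covariate. In particular, with an intercept and Gaussian noise of variance $\sigma^2<1/(4\beta)$, the optimal loss tends to the Bayes risk $\sigma^2$ for every regression function, linear or not. For Gaussian covariates and every non-affine Lipschitz regression function, in every dimension, we show that the excess loss is $\Theta\big((\log\log k)^3/(\log k)^2\big)$. The upper bound uses a Kakeya-type construction. In contrast, for small $\beta$ the objective that EM descends is minimized by the least squares line, whatever the value of $k$.
\end{abstract}

\section{Introduction}

Let a covariate $x\in\R^d$ and a label $y\in\R$ have joint law $\cD$. A \emph{list} is a tuple $\Theta=(\theta_1,\dots,\theta_k)$ of vectors in $\R^d$, with repetitions allowed. We call the functions $\ip{\theta_j}{\cdot}$ its \emph{lines}. With residuals $r_j=y-\ip{\theta_j}{x}$, the \emph{soft-min loss} of \cite{GM} is
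\[
\ell(\Theta;x,y)=\sum_{j=1}^k p_jr_j^2,\qquad p_j=\frac{e^{-\beta r_j^2}}{Z},\qquad Z=\sum_{j=1}^k e^{-\beta r_j^2}.
\]
We write
\[
\cL(\Theta)=\E\,\ell(\Theta;x,y),\qquad V_k=\inf_{\theta_1,\dots,\theta_k}\cL(\Theta),\qquad V_\infty=\inf_k V_k .
\]

In the agnostic setting there is no true number of components, and the learner chooses $k$. This raises a basic question: \emph{what does a longer list achieve, and how quickly?}

The two extreme temperatures are easy. At $\beta=0$ the loss is an average of squared errors, so $V_k$ is the least squares error for every $k$. At $\beta=\infty$ it is the min-loss $\min_jr_j^2$ of \cite{PMSG}. If an intercept is available, constant lines that quantize $y$ drive the min-loss to zero without using the covariates.

Neither argument applies in between. A fine grid of constant lines has soft-min loss close to $1/(2\beta)$, which can be far worse than least squares. The model also has no gate that could select a line according to $x$. Nevertheless, we show that long lists can simulate an arbitrary gate, and we determine the length that this requires.

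\subsection{Setup and Assumptions}

Throughout, $0<\beta<\infty$ and
\begin{equation}\label{eq:mom}
\E\big[\|x\|^2+y^2+\big|\log\|x\|\big|\big]<\infty .
\end{equation}
Jensen's inequality gives $e^{\beta\ell/2}\le\sum_jp_je^{\beta r_j^2/2}$, and hence
\begin{equation}\label{eq:dom}
\ell\le 2\min_jr_j^2+\frac2\beta\log\sum_je^{-\beta r_j^2/2}\le2\min_jr_j^2+\frac2\beta\log k .
\end{equation}
It follows that $V_k$ is non-increasing. Indeed, we may append $s\theta$, where $\ip{\theta}{x}\ne0$ almost surely, and let $s\to\infty$ under dominated convergence.

Our main example is regression with an intercept:
\begin{equation}\label{eq:model}
x=(1,u),\quad u\in\R^m,\qquad y=g(u)+\xi,\qquad \xi\sim\cN(0,\sigma^2)\text{ independent of }u,
\end{equation}
where $\sigma\ge0$. Here the lines are affine functions of $u$.

\subsection{Summary of Contributions}

We first identify $V_\infty$ for every distribution satisfying \eqref{eq:mom}. The problem decouples into one-dimensional problems, one for each direction of $x$ (Theorem~\ref{thm:limit}). In model \eqref{eq:model} this gives
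\[
V_\infty=\begin{cases}\sigma^2,&4\beta\sigma^2\le1,\\[2pt] \dfrac1{2\beta}-\dfrac1{16\beta^2\sigma^2},&4\beta\sigma^2>1,\end{cases}
\]
for every $g$. For general label distributions, the behavior of $V_\infty$ at large $\beta$ is governed by the Fisher information of the label (Theorem~\ref{thm:value}).

Our main result is the exact order of convergence (Theorem~\ref{thm:rate}). If $u$ is standard Gaussian, $g$ is Lipschitz and not affine, and $4\beta\sigma^2<1$, then
\[
V_k-\sigma^2\asymp\frac{(\log\log k)^3}{(\log k)^2}.
\]
Both bounds hold for each individual $g$. Additional smoothness does not improve the order, and a larger dimension does not worsen it.

Finally, we compare with the objective that EM descends. In the same model and for small $\beta$, its global minimizer consists of $k$ copies of the least squares line (Theorem~\ref{thm:em}). Its soft-min loss therefore stays bounded away from $V_\infty$.

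\subsection{Related works}

The agnostic problem was posed for the min-loss in \cite{PMSG}. Ghosh and Mazumdar \cite{GM} added the soft-min loss and studied gradient EM near its minimizers. Ghosh \cite{G26} extended that analysis to smooth and strongly convex base losses. These works keep $k$ fixed. In clustering, the same loss is the equilibrium $K$-means objective of He \cite{He}, who also distinguishes it from the log-sum-exp objective. We know of no earlier result on the limit or the rate of $V_k$.

The analogous question for hard assignments belongs to quantization theory \cite{GL}, where rates are polynomial in $k$. Universal approximation and rates are also known for mixtures whose weights depend on the covariate \cite{Norets,Dar,OY}. There a gate is part of the model. The collapse of the log-sum-exp objective at high temperature is classical in clustering \cite{RGF}; see \cite{SBB} for recent work on mismatched variances. Our proof of Theorem~\ref{thm:em} verifies Lindsay's optimality criterion \cite{Lindsay}.

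We use two known identities. The calculation behind \eqref{eq:stein}, including the threshold $4\sigma^2$, is that of Leung and Barron for exponential weights \cite{LB}. Identity \eqref{eq:score} combines Hyv\"arinen's integration by parts \cite{Hyv} with a formula for $Z''/Z$ that appears in \cite{HG}. A different connection between mixed regression and score matching, through diffusions, is studied in \cite{LH}.

Our upper bound rests on the fact that a planar set can be covered by lines with little added area. This is due to Davies \cite{Davies}, and Falconer \cite{Falconer} treats higher dimensions. Lemma~\ref{lem:strips} adapts the digit construction of Kakeya sets in \cite{Sawyer,Wolff}. The geometric ranks in Lemma~\ref{lem:pattern} are a standard isolation device, in the spirit of \cite{VV}.

\subsection{Organization}

Section~\ref{sec:limit} treats the limit and Section~\ref{sec:rate} the rate. Section~\ref{sec:sketch} outlines the proofs. Section~\ref{sec:em} concerns EM, and Section~\ref{sec:con} lists open problems. Complete proofs are in the appendices.

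\subsection{Notation}

Norms are Euclidean, and $|A|$ denotes Lebesgue measure or cardinality. The constants $c,C>0$ may change between occurrences. They may depend on $\cD$ and, unless we say otherwise, on $\beta$. They never depend on $k$.

\section{Long Lists for Soft-Min Loss: The Limit}\label{sec:limit}

\subsection{Cascade Construction}\label{sec:cascade}

A steep line has non-negligible weight only in a thin region, and it predicts well only in the middle of that region. We cover the rest of the region by steeper lines, repeated more often, and iterate.

Fix a bounded interval $J$, a scale $\lambda>0$, a base $B\ge2$, a depth $N$ and numbers $q_1,\dots,q_N\in(0,1)$. Draw independent uniform phases $\varphi_1,\dots,\varphi_N\in[0,1]$. For $t\in\R$ put
\[
\psi_n(t)=B^nt/\lambda+\varphi_n ,
\]
and let $\omega_n(t)\in[-\frac12,\frac12)$ be $\psi_n(t)$ minus a nearest integer. For fixed $t$, the variables $\omega_n(t)$ are independent and uniform. The \emph{stopping level} of $t$ is
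\[
\tau(t)=\min\{n\le N:|\omega_n(t)|\le q_n/2\},\qquad \min\emptyset=\infty .
\]
For $1\le n\le N$ and $i\in\mathbb Z$, the pair $(n,i)$ is \emph{active} if the point $t'=\psi_n^{-1}(i)$ satisfies $t'\in J$ and $\tau(t')\ge n$.

Given a label $\gamma$, a steepness $H\ge1$ and an integer $W\ge2$, the \emph{cascade} contains $W^n$ copies of the function
\[
t\mapsto\gamma+H(\psi_n(t)-i)
\]
for each active pair $(n,i)$. We call $n$ the level of this function.

We say that $t$ is \emph{regular} if $\operatorname{dist}(t,\partial J)>\lambda B^{-1/2}$ and $\big||\omega_n(t)|-q_n/2\big|>B^{-1/2}$ for all $n\le N$. For fixed $t$, the second condition fails with probability at most $4NB^{-1/2}$.

\subsection{Theoretical Guarantees}

Let $[x]$ be the span of $x$, and let $\cD_{[x]}$ be the conditional law of $(x,y)$ given $[x]$.

\begin{theorem}[Decoupling]\label{thm:limit}
Under \eqref{eq:mom}, for every $\beta\in(0,\infty)$,
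\[
V_\infty(\cD)=\E\,V_\infty(\cD_{[x]}).
\]
\end{theorem}

When $x=(1,u)$, conditioning on $[x]$ is conditioning on $u$. The right side then allows an unrelated list of predictions at each $u$, and we can evaluate it.

\begin{theorem}[Value of the limit]\label{thm:value}
Let $x=(1,u)$ and assume \eqref{eq:mom}.
\begin{enumerate}
\item[(a)] In model \eqref{eq:model}, $V_\infty=\sigma^2$ if $4\beta\sigma^2\le1$, and $V_\infty=\frac1{2\beta}-\frac1{16\beta^2\sigma^2}$ otherwise.
\item[(b)] Suppose $y$ has a conditional density $f(y\mid u)$ that is absolutely continuous in $y$, with $I=\E(\partial_y\log f)^2<\infty$. Then every list satisfies
\begin{equation}\label{eq:score}
\cL(\Theta)=\frac1{2\beta}-\frac{I}{16\beta^2}+\frac1{16\beta^2}\,\E\big(\partial_y\log Z^2-\partial_y\log f\big)^2 .
\end{equation}
Moreover, $V_\infty=\frac1{2\beta}-\frac{I}{16\beta^2}+o(\beta^{-2})$ as $\beta\to\infty$.
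\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:limit}.

\begin{remark}[What a good list learns]
In model \eqref{eq:model}, define
\[
\delta_j=\ip{\theta_j}{x}-g(u),\qquad\bar\delta=\sum_jp_j\delta_j,\qquad\Phi=\sum_jp_j\delta_j^2 .
\]
Then $\ell=\xi^2-2\xi\bar\delta+\Phi$ and $\partial_\xi\bar\delta=2\beta(\Phi-\bar\delta^2)$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\cL(\Theta)-\sigma^2=(1-4\beta\sigma^2)\,\E\Phi+4\beta\sigma^2\,\E\bar\delta^2 .
\end{equation}
The excess loss thus lies between $(1-4\beta\sigma^2)\E\Phi$ and $\E\Phi$. If $4\beta\sigma^2<1$ and $\cL(\Theta)$ is close to $V_\infty$, a line drawn with probabilities $p_j$ predicts $g(u)$ accurately in mean square.
\end{remark}

\begin{remark}[No intercept]
Let $x\sim\cN(0,I_d)$ as in \cite{GM}, and let $y=\ip{\tilde\theta_{j([x])}}{x}+\xi$. Here the index $j([x])$ is any measurable function of $[x]$ with finitely many values. Theorem~\ref{thm:limit} and the calculation in \eqref{eq:stein} again give $V_\infty=\sigma^2$ when $4\beta\sigma^2\le1$.
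\end{remark}

\section{Long Lists for Soft-Min Loss: The Rate}\label{sec:rate}

From now on we work in model \eqref{eq:model} with $u\sim\cN(0,I_m)$.

\subsection{Slab Construction}

A \emph{slab} is a set $S=\{u:\ip{e_S}{u}\in J_S\}$, where $e_S$ is a unit vector and $J_S$ is an interval. Its width is $|J_S|$. A cascade in the variable $t=\ip{e_S}{u}$ predicts its label on most of $S$ and has negligible weight at most points outside $S$.

A slab is unbounded when $m\ge2$, so no constant label is correct on all of it. We therefore let slabs override one another. Give each slab an \emph{anchor} $a_S\in\R^m$ and an integer \emph{priority} $w_S$. Let $\cT(u)$ consist of the slabs of highest priority among those containing $u$.

\begin{lemma}[Localizing with slabs]\label{lem:slabs}
For all large $N$ there are a family of at most $\exp(CN^{8/9})$ slabs and a set $U\subseteq[-\log N,\log N]^m$ with the following properties.
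\begin{enumerate}
\item[(a)] All widths are at most $1$, and $\|a_S\|\le C\log N$. The priorities lie in $\{0,\dots,P\}$, where $1\le P\le(\log N)^C$.
\item[(b)] $\Pr(u\notin U)\le CN^{-4}$. For $u\in U$, the set $\cT(u)$ is nonempty and $\|u-a_S\|\le1/N$ for all $S\in\cT(u)$.
\item[(c)] $\E\big[\mathbf 1_U|\cT(u)|\big]\le C$ and $\E\big[\mathbf 1_U|\{S\in\cT(u):w_S>0\}|\big]\le CN^{-1/9}$.
\end{enumerate}
\end{lemma}

\subsection{Theoretical Guarantees}

\begin{theorem}[Sharp rate]\label{thm:rate}
Let $m\ge1$, let $g:\R^m\to\R$ be Lipschitz and not affine, and let $4\beta\sigma^2<1$. There are $c,C>0$ such that, for all large $k$,
\[
c\,\frac{(\log\log k)^3}{(\log k)^2}\ \le\ V_k-\sigma^2\ \le\ C\,\frac{(\log\log k)^3}{(\log k)^2}.
\]
Moreover, for all large $R$, every list of any length with $\max_j\|\theta_j\|\le R$ satisfies
\[
\cL(\Theta)-\sigma^2\ge c\,\frac{\log\log R}{(\log R)^2}.
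\]
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:lower}. The upper bound and Lemma~\ref{lem:slabs} are proved in Appendix~\ref{app:upper}.

\begin{remark}[A dichotomy]
If $g$ is affine, then $V_k=\sigma^2$ for all $k$. For every other Lipschitz $g$, the shortest list with excess loss at most $\varepsilon$ has length $\exp\big(\Theta(\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon))\big)$ as $\varepsilon\to0$.
\end{remark}

\begin{remark}[Norm constraints]
The generalization analysis in \cite{GM} assumes $\|\theta_j\|\le R$. By Theorem~\ref{thm:rate}, this constraint has an approximation cost that no list length removes. That cost decays at most logarithmically in $R$.
\end{remark}

\section{Proof Sketches}\label{sec:sketch}

\subsection{Decoupling (Theorem~\ref{thm:limit})}

We run cascades in the variable $t=x_d/x_1$, using as the label a whole list in the other coordinates. At a typical $t$, levels above $\tau(t)$ have huge residuals, and levels below it are outnumbered. The remaining level reproduces the label. Different intervals of $t$ can therefore use unrelated lists, and we induct on $d$.

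\subsection{Sharp Rate (Theorem~\ref{thm:rate})}

A cascade of depth $N$ stops about a fraction $1/N$ of the points at each level. Neighboring lines must be $H\asymp\sqrt{\log N}$ apart to avoid interfering, so the squared error is of order $(\log N)/N^2$. Each level multiplies the length by a power of $N$. Hence $\log k\asymp N\log N$, which gives the stated rate.

To keep this order in dimension $m\ge2$, we localize one coordinate at a time. A Kakeya construction compresses the unwanted parts of the slabs into a small set. We cover that set by slabs of higher priority and try again inside them. Random priorities keep the overlap of the winning slabs bounded, which makes repeated failures rare.

For the lower bound we restrict to a segment on which $g$ is not affine. At accuracy $\eta$, steep lines must carry a constant share of the weight there. Each of them is accurate on only a fraction of order $\eta/\sqrt{\log(1/\eta)}$ of the region that it influences. On the rest of that region it must be outnumbered by a factor of $1/\eta$. This can be repeated only about $\log k/\log(1/\eta)$ times.

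\section{Comparison with the EM Objective}\label{sec:em}

Population gradient EM moves $\theta_j$ along $-\E[p_j\nabla_{\theta_j}r_j^2]$. This is a gradient step for
\[
\cF(\Theta)=-\beta^{-1}\,\E\log(Z/k).
\]
Let $\theta_{\rm LS}$ minimize $\E(y-\ip{\theta}{x})^2$.

\begin{theorem}[EM objective]\label{thm:em}
Let $g$ be Lipschitz. There is $\beta_0>0$ such that, for all $\beta\le\beta_0$ and all $k$, the unique minimizer of $\cF$ is $(\theta_{\rm LS},\dots,\theta_{\rm LS})$.
\end{theorem}

The proof is in Appendix~\ref{app:em}. The soft-min loss of this list is $\sigma^2+\E(g(u)-\ip{\theta_{\rm LS}}{x})^2$. If $\sigma=0$ and $g$ is not affine, its ratio to $V_k$ tends to infinity. Thus minimizing $\cF$ exactly gives no constant-factor approximation for $\cL$. This does not conflict with the local guarantees of \cite{GM,G26}, which assume bounded misspecification and have an error floor.

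\section{Conclusion and Open Problems}\label{sec:con}

We have found the limit of the optimal soft-min loss in general, and its exact order of convergence for Lipschitz regression with Gaussian covariates and an intercept. These results describe the population objective, and several questions remain. What is the rate when $4\beta\sigma^2\ge1$, where \eqref{eq:stein} no longer controls $\Phi$? What is it without an intercept, where all lines meet at the origin? Does the normalized excess loss in Theorem~\ref{thm:rate} converge, and how does its limit depend on $g$?

\appendix

\section{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:value}}\label{app:limit}

\subsection{Proof of Theorem~\ref{thm:limit}}

By \eqref{eq:dom}, $\cL$ is continuous in the list. So $V_\infty$ is an infimum over the countably many rational lists, and the conditional values below are measurable. The inequality $\ge$ follows by conditioning the loss of any list on $[x]$.

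For the converse, let $e$ be a uniformly random unit vector. Then $\E\big|\log|\ip{e}{x}|\big|<\infty$ by \eqref{eq:mom}. After a rotation we may therefore assume $\E\big|\log|x_1|\big|<\infty$. The case $d=1$ is trivial. For $d\ge2$, put $t=x_d/x_1$ and $x'=(x_1,\dots,x_{d-1})$, and let $\cD_t$ be the law of $(x',y)$ given $t$. We prove
\begin{equation}\label{eq:step}
V_\infty(\cD)\le\E\,V_\infty(\cD_t).
\end{equation}
Almost every $\cD_t$ satisfies the same moment conditions. Applying \eqref{eq:step} $d-1$ times conditions on all the ratios $x_i/x_1$, that is, on $[x]$. This proves the theorem.

\paragraph{Reduction to intervals.}
Fix $\varepsilon>0$. By dominated convergence, there are finitely many lists $\Theta^a$ in $\R^{d-1}$ with
\[
\E\min_a\E[\ell(\Theta^a;x',y)\mid t]\le\E V_\infty(\cD_t)+\varepsilon .
\]
Approximate the sets on which each list attains this minimum by finite unions of intervals. After repeating lists if needed, we get disjoint bounded intervals $J_a$, whose endpoints are not atoms of $t$, such that $\E\ell^*\le\E V_\infty(\cD_t)+2\varepsilon$. Here $\ell^*=\ell(\Theta^a;x',y)$ if $t\in J_a$, and $\ell^*=y^2$ if $t$ lies in no $J_a$. It remains to show $V_\infty(\cD)\le\E\ell^*$.

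\paragraph{The list.}
Use the construction of Section~\ref{sec:cascade} on each $J_a$, with $\lambda=1$, $q_n=q$ and common phases. For each active pair $(n,i)$ of $J_a$ and each entry $\theta$ of $\Theta^a$, include $W^n$ copies of
\[
x\mapsto\ip{\theta}{x'}+Hx_1(\psi_n(t)-i).
\]
This function is linear, because $x_1\psi_n(t)=B^nx_d+\varphi_nx_1$. Also include the zero function once. The expected loss of this random list is at least $V_\infty(\cD)$. We now take limits in the order $B\to\infty$, $W\to\infty$, $N\to\infty$, $q\to0$, $H\to\infty$.

\paragraph{The limits.}
For $s\ne0$ and any $r$,
\begin{equation}\label{eq:ap}
\sum_{i\in\mathbb Z}e^{-\beta(r+is)^2/2}\le1+\sqrt{2\pi/\beta}\,/|s| .
\end{equation}
By \eqref{eq:dom}, the loss is therefore at most $2y^2+\frac2\beta\log(C'(1+1/|x_1|))$, where $C'$ does not depend on $B$ or the phases. This bound is integrable.

For fixed $(x,y)$, integrate over the uniform variables $\omega_n=\omega_n(t)$ in place of the phases. For almost every $(x,y,\omega)$, the point $t$ is regular for all large $B$. Lemma~\ref{lem:local} below determines which pairs with $|\psi_n(t)-i|\le B^{1/2}$ are active. The other pairs contribute only tails of convergent series. Thus, as $B\to\infty$, the loss tends to $y^2$ if $t$ lies in no $J_a$. If $t\in J_a$, it tends to
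\[
\frac{y^2e^{-\beta y^2}+\sum_{n\le\tau\wedge N}W^nA_2(\omega_n)}{e^{-\beta y^2}+\sum_{n\le\tau\wedge N}W^nA_0(\omega_n)}.
\]
Here $A_b(\omega)$ is the sum of $r^be^{-\beta r^2}$ over $r=y-\ip{\theta}{x'}-Hx_1(\omega+i)$, with $\theta\in\Theta^a$ and $i\in\mathbb Z$.

The first inequality in \eqref{eq:dom} also holds for countable families. With \eqref{eq:ap} it gives, for any $\theta\in\Theta^a$,
\[
\frac{A_2}{A_0}(\omega)\le2\big(|y-\ip{\theta}{x'}|+H|x_1\omega|\big)^2+\frac2\beta\log\big(C''(1+1/|x_1|)\big),
\]
where $C''$ depends only on $\beta$ and the length of $\Theta^a$. This bound justifies dominated convergence in each remaining limit.

As $W\to\infty$, the loss on $J_a$ tends to $(A_2/A_0)(\omega_{\tau\wedge N})$. As $N\to\infty$, the law of $\omega_{\tau\wedge N}$ tends to the uniform law on $[-q/2,q/2]$. Letting $q\to0$ gives $(A_2/A_0)(0)$, for which the bound does not involve $H$. Finally, $H\to\infty$ removes the terms with $i\ne0$ and leaves $\ell(\Theta^a;x',y)$. Hence $V_\infty(\cD)\le\E\ell^*$. \qed

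\subsection{Proof of Theorem~\ref{thm:value}}

Fix $u$. By Theorem~\ref{thm:limit}, it suffices to optimize over lists of real predictions $a_j$. Let $Z(y)=\sum_je^{-\beta(y-a_j)^2}$ and $s=Z'/Z$. Differentiation gives $s'+s^2=Z''/Z=4\beta^2\ell-2\beta$.

In the setting of (b), write $\chi=\partial_y\log f$. Both $sf$ and its derivative are integrable, so $\E[s'\mid u]=-\E[s\chi\mid u]$. Since $s^2-s\chi=\frac14(2s-\chi)^2-\frac14\chi^2$, we obtain \eqref{eq:score}.

We may also use $Z(y)=\int e^{-\beta(y-a)^2}d\nu(a)$ for a probability measure $\nu$ with finite second moment. To see this, take empirical measures $\nu_k$ that converge weakly to $\nu$ with bounded second moments. Their losses converge pointwise. They are bounded by $\int(y-a)^2d\nu_k(a)$, because the weights decrease with the squared residual. So the expected losses converge. For both kinds of $\nu$ used below, $s$ grows at most linearly and $s'$ at most quadratically, and \eqref{eq:score} remains valid.

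For (a), suppose first that $4\beta\sigma^2\le1$. Then \eqref{eq:stein} gives the lower bound $\sigma^2$, and the single prediction $g(u)$ attains it. Otherwise take $\nu=\cN(g(u),2\sigma^2-\frac1{2\beta})$. Then $Z^2$ is proportional to $f$, so the last term of \eqref{eq:score} vanishes. Also $I=\sigma^{-2}$, which gives the stated value.

For the limit in (b), let $s_0$ be continuous and equal to $-\epsilon\operatorname{sign}(y)$ for large $|y|$, for some $\epsilon>0$. Let $\nu$ have a density with logarithmic derivative $s_0$. Then $s(y)$ is the mean of $s_0(a)$ under the law proportional to $e^{-\beta(y-a)^2}d\nu(a)$. Hence $|s|\le\sup|s_0|$, and $s\to s_0$ pointwise as $\beta\to\infty$.

Such functions $s_0$ are dense in $L^2(f(\cdot\mid u))$. So the infimum of $\E[(2s-\chi)^2\mid u]$ over lists tends to zero. Taking $\sup|s_0|$ arbitrarily small shows that this infimum is at most $\E[\chi^2\mid u]$ for every $\beta$. Dominated convergence in $u$ completes the proof. \qed

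\subsection{Auxiliary Lemma}

\begin{lemma}\label{lem:local}
Let $t$ be regular and $|\psi_n(t)-i|\le B^{1/2}$. Then $(n,i)$ is active if and only if $t\in J$ and $\tau(t)\ge n$.
\end{lemma}

\begin{proof}
The point $t'=\psi_n^{-1}(i)$ satisfies $|t-t'|\le\lambda B^{1/2-n}\le\lambda B^{-1/2}$. So $t'\in J$ exactly when $t\in J$. For $l<n$, the numbers $|\omega_l(t)|$ and $|\omega_l(t')|$ differ by at most $B^{l-n+1/2}\le B^{-1/2}$. They therefore lie on the same side of $q_l/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}: Lower Bounds}\label{app:lower}

In this appendix and the next, we rescale the labels and the lines so that $\beta=1$. Then $\sigma<1/2$. Let $L$ be the Lipschitz constant of $g$.

\paragraph{Reduction to a segment.}
Since $g$ is continuous and not affine, there are a point $u_0$, a unit vector $e$ and $r\in(0,\frac14)$ with $g(u_0+re)-2g(u_0)+g(u_0-re)\ne0$. Choose $c_0\in(0,r)$ so that this second difference has absolute value at least $4c_0$ at every point within $c_0$ of $u_0$.

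Consider the segments
\[
t\mapsto u_0+w+(t-\tfrac12)e,\qquad t\in[0,1],\quad w\perp e,\quad\|w\|\le c_0/2 .
\]
Restrict $g$ to one of them, and let $h$ be affine. For $|t-\frac12|\le c_0/2$, one of the points $t-r,t,t+r$ has $|h-g|\ge c_0$. Thus
\begin{equation}\label{eq:nonaff}
|\{t\in[0,1]:|h(t)-g(t)|\ge c_0\}|\ge c_0\qquad\text{for every affine }h .
\end{equation}

Fix a list. The Gaussian density is bounded below on the union of these segments, and $\Pr(|\xi|\le\frac12)\ge\frac12$. By \eqref{eq:stein} and Fubini's theorem, we can fix a segment and a value $|\xi|\le\frac12$ for which
\[
\int_0^1\Phi\,dt\le\frac{c_0\eta^2}{4},\qquad\text{where }\eta^2=C(\cL(\Theta)-\sigma^2)>0 .
\]
We may assume that $\eta$ is below a small constant, since otherwise both lower bounds are immediate. We regard each $\delta_j$ as a function on the whole line through the segment. Let $s_j$ be the absolute slope of the $j$-th affine function along it. Put
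\[
\Lambda=\tfrac12\sqrt{\log(1/\eta)},\qquad H=\Lambda/130 .
\]
For small $\eta$ we have $H\ge\max(2,L)$.

\paragraph{Counting lines at a good point.}
Let $G=\{t\in[0,1]:\Phi(t)\le\eta^2\}$, so that $|G|\ge1-c_0/4$. The \emph{core} of line $j$ is $K_j=\{t:|\delta_j(t)|\le2\eta\}$. Let $n(t)$ be the number of cores containing $t$.

For $t\in G$, Markov's inequality shows that these $n(t)$ lines carry at least $3/4$ of the weight. Hence $n(t)\ge1$ and $Z\le\frac43n(t)$, so
\[
\sum_j\delta_j(t)^2e^{-(\delta_j(t)-\xi)^2}\le\tfrac43\eta^2n(t).
\]
When $|\delta|\le\Lambda$, we have $e^{-(\delta-\xi)^2}\ge\frac43\eta$. Therefore
\begin{equation}\label{eq:sq}
\sum_{j:\,|\delta_j(t)|\le\Lambda}\delta_j(t)^2\le\eta\,n(t)\qquad(t\in G).
\end{equation}
At most $e^{9/4}Z\le13n(t)$ lines have $|\delta_j(t)|\le1$. Together with \eqref{eq:sq}, this gives, for $t\in G$,
\begin{equation}\label{eq:count}
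|\{j:1\le|\delta_j(t)|\le\Lambda\}|\le\eta\,n(t),\qquad|\{j:|\delta_j(t)|\le\Lambda\}|\le14\,n(t).
\end{equation}

\paragraph{Steep lines carry a constant share.}
Call line $j$ \emph{steep} if $s_j\ge5H$. Let $\mathcal B$ be the set of non-steep lines whose core meets $[0,1]$. These lines satisfy $|\delta_j|\le2\eta+5H+L\le\Lambda$ on $[0,1]$.

Let $G_0$ consist of the points $t\in G$ at which at least half of the $n(t)$ cores belong to non-steep lines. On $G_0$ we have $n(t)\le2|\mathcal B|$. If $G_0$ is nonempty, \eqref{eq:sq} then yields some $j\in\mathcal B$ with $\int_{G_0}\delta_j^2\le2\eta$. By \eqref{eq:nonaff},
\[
|G\setminus G_0|\ge c_0-c_0/4-2\eta/c_0^2\ge c_0/2 .
\]
The last bound also holds when $G_0$ is empty.

From now on consider only steep lines whose core meets $G$. Let $n_j$ be the minimum of $n(t)$ over $K_j\cap G$, attained at $t_j$. Then
\begin{equation}\label{eq:share}
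\sum_j\frac{|K_j|}{n_j}\ge\frac{|G\setminus G_0|}2\ge\frac{c_0}4 .
\end{equation}

\paragraph{From cores to flanks.}
For a steep line, $\delta_j$ is monotone, and its difference quotients have absolute value in $[s_j/2,3s_j/2]$. Define its \emph{flank} by $F_j=\{t\in\R:H\le|\delta_j(t)|\le2H\}$. Then $|K_j|\le8\eta/s_j$ and $|F_j|\ge4H/(3s_j)$. Every $t\in F_j$ satisfies
\begin{equation}\label{eq:near}
|t-t_j|\le5H/s_j\le1 .
\end{equation}
So \eqref{eq:share} gives
\begin{equation}\label{eq:flank}
\frac{c_0}4\le\frac{6\eta}H\int_{-1}^2\Sigma(t)\,dt,\qquad\Sigma(t)=\sum_{j:\,t\in F_j}\frac1{n_j}.
\end{equation}

\paragraph{Bounding $\Sigma$.}
Fix $t$. Sort the lines with $t\in F_j$ into classes, where class $a$ has $16^a\le s_j<16^{a+1}$. Let $m_a$ be the size of class $a$, and put $M_a=\sum_{b\le a}m_b$.

Let $j$ be in class $a$. By \eqref{eq:near}, any line $i$ in one of the classes satisfies $|\delta_i(t_j)-\delta_i(t)|\le7.5Hs_i/s_j$. If $i$ has class at most $a$, it follows that $|\delta_i(t_j)|\le122H\le\Lambda$. If $i$ has class at most $a-2$, it follows that $1\le H/2\le|\delta_i(t_j)|\le\Lambda$. Applying \eqref{eq:count} at $t_j$ gives
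\[
M_a\le14\,n_j,\qquad M_{a-2}\le\eta\,n_j .
\]
Each class therefore contributes at most $14$ to $\Sigma(t)$. At most two nonempty classes have $M_{a-2}=0$. By concavity of the logarithm, any other class contributes at most
\[
14\min\Big(1,\frac{\eta m_a}{M_{a-2}}\Big)\le14\,\frac{\log(1+m_a/M_{a-2})}{\log(1+1/\eta)}\le14\,\frac{\log(M_a/M_{a-2})}{\log(1/\eta)} .
\]
These terms telescope over even and odd $a$ separately. Hence
\[
\Sigma(t)\le28+\frac{28\log k}{\log(1/\eta)} .
\]
For small $\eta$, \eqref{eq:flank} now gives $\log k\ge c\,\eta^{-1}\log^{3/2}(1/\eta)$. Thus $\eta^2\ge c(\log\log k)^3/(\log k)^2$ for large $k$.

If all norms are at most $R$, there are at most $C\log R$ classes, so $\Sigma(t)\le C\log R$. Then \eqref{eq:flank} gives $\log R\ge c\,\eta^{-1}\log^{1/2}(1/\eta)$, which is the second lower bound. \qed

\section{Proof of Theorem~\ref{thm:rate}: Upper Bound}\label{app:upper}

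Take the slabs of Lemma~\ref{lem:slabs} for a large $N$, and set
\[
B=N^{12},\quad H^2=200\log N,\quad W=N^{200}=e^{H^2},\quad\lambda=e^{-N},\quad N'=\lfloor N/P\rfloor .
\]
On each slab $S$, place a cascade in the variable $t_S=\ip{e_S}{u}$, with interval $J_S$ and label $g(a_S)$. Its depth is $N_S=N$ if $w_S=0$, and $N_S=N'$ otherwise. We take $q_n=4/(N_S-n+40)\le\frac1{10}$.

Repeat this cascade $W^{b(w_S)}$ times, where $b(0)=0$ and $b(w)=N+(2w-1)N'$ for $w\ge1$. Add the zero function once. Each active pair contributes at most $W^{3N}$ copies, and each level of a slab has at most $1+B^N/\lambda$ active pairs. So the length of the list satisfies
\begin{equation}\label{eq:len}
\log k\le CN\log N .
\end{equation}

\paragraph{Stopping levels.}
Fix $u$, and let $\tau_S$ be the stopping level of $t_S$. With $j=N_S-n+40$, we have $\Pr(\tau_S\ge n)=\prod_{i=j+1}^{N_S+39}(1-4/i)\le(j/N_S)^4$. Therefore
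\begin{equation}\label{eq:stop}
\Pr(\tau_S=\infty)\le\Big(\frac{39}{N_S}\Big)^4,\qquad
\E[q_{\tau_S}^2;\tau_S<\infty]\le\sum_{j=40}^{N_S+39}\frac{64j}{N_S^4}\le\frac C{N_S^2}.
\end{equation}

\paragraph{The good event.}
Consider the following conditions on $u$, $\xi$ and the phases:
\begin{itemize}
\item $u\in U$ and $|\xi|\le H/10$;
\item $u$ is farther than $\lambda$ from the boundary of every slab;
\item for each $S\in\cT(u)$, the point $t_S$ is regular and $\tau_S<\infty$.
\end{itemize}
By Lemma~\ref{lem:slabs} and \eqref{eq:stop}, the probability that one of them fails is at most
\[
CN^{-4}+2e^{-H^2/50}+C\lambda e^{CN^{8/9}}+CNB^{-1/2}+CN^{-1/9}(N')^{-4}\le CN^{-4}.
\]
The zero function and \eqref{eq:dom} give $\Phi\le2\ell+2\xi^2\le4y^2+4\log k+2\xi^2$. By Cauchy--Schwarz and \eqref{eq:len}, the failure event contributes at most $CN^{-2}$ to $\E\Phi$.

\paragraph{The error on the good event.}
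For $S\in\cT(u)$, consider the line of level $\tau_S$ whose index $i$ is nearest to $\psi_{\tau_S}(t_S)$. It is active by Lemma~\ref{lem:local}, and we call it the \emph{principal line} of $S$. Its error satisfies
\begin{equation}\label{eq:principal}
|\delta|\le L/N+Hq_{\tau_S}/2\le H/10 .
\end{equation}
Let $b$ be the common value of $b(w_S)$ on $\cT(u)$, and let $\tau^*=\max_{S\in\cT(u)}\tau_S$. Then $Z\ge W^{b+\tau^*}e^{-H^2/25}$. The non-principal lines fall into three groups.

\emph{Other lines of level $\tau_S$, for $S\in\cT(u)$.} Their errors differ from the principal error by $Hi$, with $i$ a nonzero integer. Their contribution to $\Phi$ is at most
\[
|\cT(u)|\,e^{H^2/25}\sum_{i\ne0}(1.1Hi)^2e^{-(0.8Hi)^2}\le|\cT(u)|\,N^{-2}.
\]

\emph{Lower levels of the slabs in $\cT(u)$, all slabs of lower priority, and the zero function.} The errors on one level of one slab lie in a progression of step $H$. Over such a progression, $\sum\delta^2e^{-(\delta-\xi)^2}\le CH^2$. There are at most $Ne^{CN^{8/9}}\le W^{N'}$ slab--level pairs, and those of lower priority have multiplicity at most $W^{b-N'}$. So the multiplicities of all progressions in this group sum to at most $4|\cT(u)|W^{b+\tau^*-1}$. Their contribution is at most
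\[
C|\cT(u)|\,H^2e^{H^2/25}/W\le|\cT(u)|\,N^{-2}.
\]

\emph{All remaining lines.} Each belongs to a slab not containing $u$, or to a level above $\tau_S$ in some $S\in\cT(u)$. By the boundary condition or Lemma~\ref{lem:local}, respectively, it has $|\psi_n(t_S)-i|>N^6$. Since $|g(a_S)-g(u)|\le C\log N$, it satisfies $\delta^2e^{-(\delta-\xi)^2}\le e^{-N^{11}}$. By \eqref{eq:len}, the total contribution is at most $N^{-2}$.

\paragraph{Combining the bounds.}
With \eqref{eq:principal}, we get $\Phi\le\sum_{S\in\cT(u)}(CN^{-2}+H^2q_{\tau_S}^2)$ on the good event. Lemma~\ref{lem:slabs}(c) and \eqref{eq:stop} now give
\[
\E\Phi\le CH^2\big(N^{-2}+N^{-1/9}(N')^{-2}\big)\le C\,\frac{\log N}{N^2}.
\]
By \eqref{eq:stein}, some choice of phases gives a list with at most this excess loss. Given a large $k$, \eqref{eq:len} allows $N=\lfloor c\log k/\log\log k\rfloor$. The upper bound follows because $V_k$ is non-increasing. \qed

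\subsection{Proofs of Auxiliary Lemmas}

It remains to prove Lemma~\ref{lem:slabs}. We begin in the plane. A \emph{strip} of width $w$ is a set $\{(v,z):0\le v-h(z)\le w\}$ with $h$ affine, and its slope is that of $h$. We call $z$ the height. Families of strips and slabs are counted with multiplicity. For an interval $J$, let $J^+$ be the concentric interval of three times its length.

\begin{lemma}\label{lem:strips}
Let $K,M$ be positive integers and $J=[\alpha,\alpha+1/K]\subseteq[0,1]$. There are $M^{3M+1}$ strips of equal width and total width $4$ such that:
\begin{enumerate}
\item[(i)] they cover $[0,1]\times J$;
\item[(ii)] at each height $z\in[0,1]$, they lie in $-4K/M\le v\le1+4K/M$;
\item[(iii)] at each height $z\in[0,1]\setminus J^+$, their union has length at most $5K/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $n=3M+1$ and $\zeta=K(z-\alpha)$. Define $\phi_0=1$, $\phi_n=4$, and $\phi_j=2+(j/M-1)\zeta$ for $0<j<n$. On $J$ we have $\phi_0\le\phi_1\le\dots\le\phi_n$. On $[0,1]$ we have $|\phi_j|\le4K$. For each choice of digits $a_0,\dots,a_{n-1}\in\{0,\dots,M-1\}$, take the strip
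\[
0\le v-\sum_{j<n}a_jM^{-j-1}\phi_j(z)\le M^{-n}\phi_n .
\]
For (i), choose the digits greedily. A suitable $a_j$ reduces a remainder in $[0,M^{-j}\phi_j]$ to one in $[0,M^{-j-1}\phi_j]$, and this interval lies in $[0,M^{-j-1}\phi_{j+1}]$.

Now fix a height in $[0,1]$. The digits after $a_j$ and the position within the strip together change $v$ by an amount in an interval that contains $0$ and has length at most $4KM^{-j-1}$. Taking $j=0$ gives (ii).

Fixing $a_0,\dots,a_{j-1}$ therefore confines $v$ to an interval of length $M^{-j}(|\phi_j|+4K/M)$. So the union has length at most $|\phi_j|+4K/M$ for every $j<n$. If $z\notin J^+$, then $-2/\zeta\in(-1,2)$. Hence some $0<j<n$ has $|\phi_j|\le|\zeta|/M\le K/M$, which gives (iii).
\end{proof}

Suppose each strip in a family has an integer \emph{rank}. A strip is \emph{leading} at a point if it has the largest rank among the strips containing that point.

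\begin{lemma}\label{lem:pattern}
For all large $K$, there is a family of strips with ranks in $\{0,\dots,P_0\}$, where $1\le P_0\le C\log K$, that is invariant under $v\mapsto v+1$. It has at most $e^{K^7}$ strips per period, with widths below $1$ and absolute slopes at most $3$. Each strip $T$ of rank $0$ carries an interval $J(T)\subseteq[-1,2]$ of length $3/K$. Moreover:
\begin{enumerate}
\item[(i)] the strips cover $\R\times[0,1]$;
\item[(ii)] if $T$ has rank $0$ and is leading at $(v,z)\in\R\times[0,1]$, then $z\in J(T)$;
\item[(iii)] at a uniform point of $[0,1]^2$, the expected number of leading strips of rank $0$ is at most $12$, and that of positive rank is at most $106/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=K^6$. Apply Lemma~\ref{lem:strips} to each $J_i=[\frac{i-1}K,\frac iK]$. We call the resulting strips \emph{base strips}, and give them rank $0$ and $J(T)=J_i^+$. Their total width is $4K$.

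Next take a base strip $T=\{0\le v-h(z)\le w\}$ and an interval $J'=[\frac{l-1}{K^2},\frac l{K^2}]\subseteq[0,1]$ that is not contained in $J(T)$. Apply Lemma~\ref{lem:strips} to $J'$, with parameters $K^2$ and $M$, in the coordinates $((v-h(z))/w,z)$. Doing so for all pairs $(T,J')$ gives the \emph{repair strips}. Their total width is at most $16K^3$, and they will receive positive ranks.

There are at most $e^{K^7}$ base and repair strips. At heights in $[0,1]$ they all lie in $-1\le v\le2$, which bounds their slopes. Our family consists of their integer translates. The base strips give (i). At heights in $[0,1]\setminus J(T)$, the strip $T$ is covered by repair strips, which gives (ii). By (ii), the first expectation in (iii) is at most $4K\cdot3/K=12$.

We now bound the area, within $0\le z\le1$, of the union of the untranslated repair strips. At a height outside $(J')^+$, the strips from $(T,J')$ occupy length at most $5K^2w/M$. At a height in $(J')^+$, they lie in $T$ except for length at most $8K^2w/M$. Summed over all $(T,J')$, these lengths are at most $32/K$.

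What remains lies in the base strips of some $J_i$, at heights outside $J_i^+$ or within $K^{-2}$ of its complement. For each $i$, this set has area at most $5K/M+8/K^2$. The total area is thus at most $45/K$.

Put $P_0=\lceil4\log_2K\rceil+1$. Give each repair strip and its translates the rank $\min(X,P_0)$, where the variables $X$ are independent and $\Pr(X=l)=2^{-l}$ for $l\ge1$. Consider a point in $n\ge1$ repair strips. Their ranks are independent, because translates of one strip are disjoint.

For $l<P_0$, the expected number of leading strips of rank $l$ at this point is $n2^{-l}(1-2^{-l})^{n-1}$. This is twice the probability that the $n$ variables $X$ have a unique maximum equal to $l+1$. These events are disjoint, so the expected number of leading strips is at most $2+nK^{-4}$. Integrating over one period gives at most $90/K+16/K$. Some choice of ranks therefore satisfies (iii).
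\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slabs}]
Put
\[
K=\lfloor N^{1/9}\rfloor,\quad D=10m+36,\quad\lambda_l=\exp(-4^lK^8),\quad\Omega=[-\log N,\log N]^m .
\]
We build a random tree of depth $D$. Each node carries a slab, an axis-parallel box and a word over $\{0,\dots,P_0\}$. The root carries the slab $\{|u_1|\le2\log N\}$, the box $\Omega$ and the empty word.

\emph{Children.} Take a node of depth $l<D$, with slab $S$ and box $Q$. Let $[a,a+s]$ be a longest side of $Q$, say in coordinate $i$. With fresh independent uniform variables $\alpha\in[0,1]$ and $\alpha'\in[0,\frac12]$, define
\[
v(u)=\frac{\ip{e_S}{u}}{\lambda_l}+\alpha,\qquad z(u)=\frac{u_i-a}{2s}+\alpha' .
\]
For each strip $T$ of Lemma~\ref{lem:pattern}, let $S_T$ be its preimage under this map. Create a child with slab $S_T$ whenever $\emptyset\ne S_T\cap\Omega\subseteq S$, and append the rank of $T$ to the word. A child of positive rank keeps the box $Q$. For a child of rank $0$, replace side $i$ of $Q$ by $\{u_i:z\in J(T)\}$, which has length $6s/K$.

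The required family consists of the nodes of depth $D$. The anchor of such a node is the center of its box. Its priority is the position of its word in the lexicographic order on $\{0,\dots,P_0\}^D$, starting from $0$. The bounds in (a) on anchors and priorities follow.

\emph{Sizes.} All sides have length at least $K^{-D}\log N$, so $z$ varies by at most $K^D$ on $\Omega$. If $T=\{0\le v-h(z)\le w\}$, the gradient of $v-h(z)$ in $u$ has norm at least $\lambda_l^{-1}-3K^D\ge1$. So $S_T$ is a slab of width at most $1$. On $S_T\cap\Omega$, the quantity $\ip{e_S}{u}$ varies by at most $\rho_l=4K^D\lambda_l$.

A node of depth $l$ has at most $Ce^{K^7}\lambda_l^{-1}\log N\le\lambda_l^{-2}$ children. Hence there are at most $\lambda_l^{-2/3}$ nodes of depth $l$. For $l=D$, this is at most $\exp(CN^{8/9})$.

Call $u\in\Omega$ \emph{clear} if, for every $l<D$, it is farther than $\rho_l$ from the boundary of every slab of depth $l$. For any realization of the tree, a Gaussian point fails to be clear with probability at most
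\[
\Pr(u\notin\Omega)+CK^D\sum_{l<D}\lambda_l^{1/3}\le CN^{-4}.
\]
If a clear point lies in the slab of a node of depth below $D$, then every strip containing its image gives a child of that node.

\emph{The nodes of highest priority.} Say that a node \emph{follows} $u\in\Omega$ if, at every step of its path from the root, $u$ lies in the parent's box and the chosen strip is leading at $(v(u),z(u))$. By Lemma~\ref{lem:pattern}(ii), such a node has $u$ in its own box.

We claim that, for clear $u$ and at each depth, some slab contains $u$, and those containing $u$ with the largest word follow $u$. This holds at the root. Suppose it holds at depth $l$. Each of the nodes with the largest word has $u$ in its box, so $z(u)\in[0,1]$. By Lemma~\ref{lem:pattern}(i), each has a child containing $u$. Conversely, any child containing $u$ has a parent containing $u$. So the largest word at depth $l+1$ extends the largest word at depth $l$. Since every strip containing the image of $u$ gives a child, that word is attained only by leading strips. This proves the claim.

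\emph{Counting.} Fix $u$, and condition on the tree up to depth $l$. At a node of that depth whose box contains $u$, the point $(v(u)\bmod1,z(u))$ has density at most $2$ on $[0,1]^2$. By Lemma~\ref{lem:pattern}(iii), the expected numbers of leading strips of rank zero and of positive rank are at most $24$ and $212/K$.

Let $X_r(u)$ count the nodes of depth $D$ that follow $u$ and have at least $r$ positive letters. Since $D$ is constant, $X_r(u)$ has expectation at most $CK^{-r}$ over the tree. By Fubini's theorem and Markov's inequality, we can fix a tree with $\E_uX_r(u)\le CK^{-r}$ simultaneously for $r=0,1,36$.

Let $U$ be the set of clear points with $X_{36}(u)=0$. Then $\Pr(u\notin U)\le CN^{-4}$. The claim and the cases $r=0,1$ give (c).

Finally, let $u\in U$. By the claim, $\cT(u)$ is nonempty and each of its members has $u$ in its box. Each member also has more than $10m$ letters equal to zero. We always shrink a longest side, so every side of its box has been shrunk at least ten times. The diameter of the box is at most $2\sqrt m\,(6/K)^{10}\log N\le1/N$ for large $N$. This gives (b).
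\end{proof}

\section{Proof of Theorem~\ref{thm:em}}\label{app:em}

In this proof, constants do not depend on $\beta$. Put $\rho=\sqrt\beta\,(y-\ip{\theta_{\rm LS}}{x})$ and $h_j=\sqrt\beta\,\ip{\theta_j-\theta_{\rm LS}}{x}$. The variable $\rho/\sqrt\beta$ is sub-Gaussian because $g$ is Lipschitz. Also $\E[\rho h]=0$ for every affine function $h$ of $u$. By Jensen's inequality,
\[
\beta\big(\cF(\Theta)-\cF(\theta_{\rm LS},\dots,\theta_{\rm LS})\big)\ge-\log\frac1k\sum_j\E\,e^{2\rho h_j-h_j^2}.
\]
It thus suffices to show, for small $\beta$, that $\E e^{2\rho h-h^2}<1$ for every nonzero affine $h$.

Let $s^2=\E h^2$. Since $h$ is Gaussian, $\Pr(|h|\ge s/2)\ge c$. Hence $\E e^{-h^2}\le1-c\min(s^2,1)$.

Suppose $s\le1$. Taylor's theorem and $2|\rho h|-h^2\le\rho^2$ give
\[
e^{2\rho h-h^2}\le e^{-h^2}+2\rho h+2|\rho||h|^3+2\rho^2h^2e^{\rho^2}.
\]
For small $\beta$, the last three terms have total expectation at most $C\sqrt\beta\,s^2$, by Cauchy--Schwarz and $\E[\rho h]=0$.

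Suppose $s>1$. Since $a\mapsto e^{-a^2}$ is $1$-Lipschitz and bounded by $1$,
\[
e^{2\rho h-h^2}=e^{\rho^2}e^{-(h-\rho)^2}\le e^{-h^2}+|\rho|+(e^{\rho^2}-1).
\]
For small $\beta$, the last two terms have total expectation at most $C\sqrt\beta$.

In both cases $\E e^{2\rho h-h^2}\le1-(c-C\sqrt\beta)\min(s^2,1)$, which is below $1$ once $\beta$ is small enough. \qed

\end{document}
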